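\documentclass{article}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Lat}{\mathcal{L}}
\newcommand{\C}{\mathcal{C}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\\[2mm]}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\mysec}[1]{Section~\ref{sec:#1}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}

\title{Submodular Functions on Continuous Domains:\\ from Approximate to Exact Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Submodular functions on continuous domains may have many local minima, yet they can be minimized globally to precision $\varepsilon$ in time polynomial in the dimension and in $1/\varepsilon$. Submodular set-functions and convex functions admit much more: exact minimization for the former, a cost polynomial in $\log(1/\varepsilon)$ for the latter. Whether continuous submodularity gives guarantees of this kind has been open even for quadratic functions on a box. In this paper, (a) we show that a submodular quadratic function, convex or not, can be minimized \emph{exactly in polynomial time} on a box, (b) we extend this to every submodular function that is quadratic on each box of a product grid, a class that also contains all submodular functions on products of finite ordered sets, and (c) we prove that minimizing a submodular polynomial of degree four to high precision is NP-hard. The algorithm rests on a result of independent interest: a discrete submodular function can be minimized exactly from values whose errors are proportional to their distance to the optimal value, and the tolerated proportion is only inversely linear in the number of labels.
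\end{abstract}

\section{Introduction}

Convexity and submodularity are two of the main reasons why a minimization problem can be solved globally. A function $H$ on a product of totally ordered sets is submodular if, for all $x$ and $y$,
\begin{equation}
\label{eq:sub}
H(x)+H(y)\geqslant H(\min\{x,y\})+H(\max\{x,y\}),
\end{equation}
with minima and maxima taken coordinate by coordinate. For a smooth function on a box, this means that the off-diagonal entries of the Hessian are non-positive~\cite{topkis78}. The diagonal is unrestricted, so $H$ need not be convex. On $\{0,1\}^n$, exact minimization takes polynomial time~\cite{gls}. In this paper, we ask how much of this remains true on continuous domains.

\paragraph{Low precision.}
Bach~\cite{bach} extended the links between submodularity and convexity to continuous domains. By restricting the function to a grid, he obtained an algorithm for Lipschitz-continuous functions whose cost is polynomial in $n$ and $1/\varepsilon$. Axelrod, Liu and Sidford~\cite{als} made the dependence on $n$ nearly linear. For pairwise energies, grid methods go back to graph constructions such as that of Ishikawa~\cite{ishikawa}. All these methods are exponential in the number of correct digits, and~\cite{bach} closes by asking for adaptive discretizations. Some restriction on the function is needed for a better guarantee, since every function of one variable is submodular. Polynomials of low degree are the natural place to start.

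\paragraph{High precision.}
The first case is the quadratic program
\begin{equation}
\label{eq:qp}
\min_{x\in[0,1]^n}\ \tfrac12x^\top Qx+c^\top x,\qquad Q_{ij}\leqslant0\ \mbox{ for all } i\neq j .
\end{equation}
Several special cases are classical. If $Q$ is positive semi-definite, it is a convex quadratic program~\cite{ktk}. If the diagonal of $Q$ is non-positive, some vertex is optimal and it is a minimum cut problem~\cite{picard}. If $c\leqslant0$, it is convex in the variables $x_i^2$, and its semi-definite relaxation is exact~\cite{kim}. Convex objectives with additional indicator variables reduce to set-function minimization~\cite{atamturk,gomez}. For \eq{qp} in general, Burer, Natarajan and Willemsen~\cite{bnw} proposed a semi-definite relaxation and proved that it is exact for $n\leqslant3$. To our knowledge, neither a polynomial-time algorithm nor a hardness result was known.

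\medskip
Our contributions are the following:
\begin{itemize}
\item[--] We prove in \mysec{cells} that \eq{qp} can be solved exactly, by a deterministic algorithm, in time polynomial in the binary length of $Q$ and $c$. The result (Theorem~\ref{theo:main}) covers all the piecewise quadratic submodular functions of \mysec{def}, which may be discontinuous and may mix discrete and continuous variables.

\item[--] The main tool, given in \mysec{discrete}, concerns a submodular function $F$ of $n$ discrete variables with $N$ labels in total. We minimize $F$ exactly when each value $F(z)$ is only known up to an error $\theta\,(F(z)-\min F)$, with $\theta=1/(4n^2N)$.

\item[--] We prove in \mysec{quartic} that for submodular polynomials of degree four, no algorithm runs in time polynomial in the input length and $\log(1/\varepsilon)$, unless $\mathrm{P}=\mathrm{NP}$.
\end{itemize}

The first two results fit together as follows. We cut each interval into cells, and give each product of cells the minimal value of $H$ on it. This discrete function is submodular and has the same minimum as $H$, but evaluating it is again a non-convex problem. However, if a quadratic function has negative curvature on a small box, then it takes much smaller values a little further away. A convex relaxation on the box thus has an error that is small compared with the suboptimality of the box. Refining the cells by a factor $K$ divides this relative error by $K^2$, while the tolerance $\theta$ is only divided by $K$. A polynomially large $K$ therefore suffices.

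We use one algorithmic result as a black box: a convex quadratic function with rational coefficients can be minimized exactly over a polytope given by rational inequalities, in polynomial time~\cite{ktk}. All running times count bit operations.

\section{Piecewise quadratic submodular functions}
\label{sec:def}

\subsection{Definition}

Given integers $m_1,\dots,m_n\geqslant1$, let $\X_i=\{1,\dots,m_i\}\times[0,1]$, with the lexicographic order. Thus $\X_i$ consists of $m_i$ copies of $[0,1]$ placed one after the other. We write $m=\sum_{i=1}^nm_i$ and $\X=\prod_{i=1}^n\X_i$. An element of $\X$ is a pair $(p,t)$, where $p\in\prod_i\{1,\dots,m_i\}$ selects a piece and $t\in[0,1]^n$.

\begin{definition}[Piecewise quadratic function]
Let $L\geqslant1$ be an integer. A function $H:\X\to\rb$ is piecewise quadratic of size $L$ if, for every $p$,
$$H(p,t)=\tfrac12t^\top Q_pt+c_p^\top t+e_p,$$
with $Q_p$ symmetric, and there is an integer $1\leqslant D_p\leqslant2^L$ such that all entries of $D_pQ_p$, $D_pc_p$ and $D_pe_p$ are integers of absolute value at most $2^L$.
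\end{definition}

The number $\prod_im_i$ of pieces may be exponential. The algorithm receives $m_1,\dots,m_n$ and $L$, and may evaluate $H$ at rational points. For a given $p$, it recovers $Q_p$, $c_p$ and $e_p$ from $O(n^2)$ evaluations.

\subsection{Examples}

Applying a non-decreasing map to each variable preserves \eq{sub}. We may therefore send the copies of $[0,1]$ affinely onto consecutive rational intervals of $\rb$, some of which may be single points. This gives the following examples.

\begin{itemize}
\item[--] \textbf{Quadratic programs}: \eq{qp} is the case $m_i=1$. After substitutions $x_i\mapsto1-x_i$, this covers every matrix $Q$ whose graph has no cycle with an odd number of positive entries.

\item[--] \textbf{Discrete functions}: if $H(p,t)$ does not depend on $t$, we obtain an arbitrary rational submodular function on a product of finite ordered sets.

\item[--] \textbf{Non-convex estimation}: let $H(x)=\sum_i\psi_i(x_i)+\sum_{i<j}J_{ij}(x_i-x_j)^2$ on a box, with $J_{ij}\geqslant0$ and each $\psi_i$ lower semi-continuous and piecewise quadratic. Each breakpoint of $\psi_i$ is made a piece of its own. This includes truncated quadratic losses and the $\ell_0$, capped-$\ell_1$ and SCAD penalties, on any graph. Any submodular function of the piece indices may be added.
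\end{itemize}

\section{Discrete sets and relative errors}
\label{sec:discrete}

In this section, $F$ is a submodular function on $\Z=\prod_{i=1}^n\{0,\dots,k_i-1\}$, and $N=\sum_{i=1}^nk_i$. Let $F^\ast$ be its minimal value, and call $\Delta(z)=F(z)-F^\ast$ the \emph{excess} of $z$. We have access to neither $F$ nor $F^\ast$. We may only evaluate a rational-valued function $\widehat F$, not necessarily submodular, such that
\begin{equation}
\label{eq:rel}
\forall z\in\Z,\quad F(z)\leqslant\widehat F(z)\leqslant F(z)+\theta\Delta(z),\qquad\mbox{with }\ \theta=\frac1{4n^2N}.
\end{equation}

The errors at bad points may be far larger than the differences between good points. We thus discard bad points progressively, while keeping a set that is closed under $\min$ and $\max$, that is, a sublattice. Turning approximate solutions into constraints on all minimizers is an idea from strongly polynomial algorithms for set-functions~\cite{iff,dvz}. What we need here is a version whose tolerance to errors loses a single factor of $N$.

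\subsection{Corners and sublattices}

A \emph{corner} is a set $\C=\{z\in\Z,\ z_i\geqslant a,\ z_j\leqslant b\}$, where $0\leqslant a<k_i$, $0\leqslant b<k_j$, and $i=j$ is allowed. There are at most $N^2$ corners, and $\Z$ is one of them. A corner is a sublattice. So is its complement, which is defined by the implication $z_i\geqslant a\Rightarrow z_j\geqslant b+1$.

Sublattices are determined by their two-dimensional projections~\cite{topkis76}. The next lemma is a quantitative form of this fact. Its constant does not depend on the number of labels.

\begin{lemma}[Corners control the excess]
\label{lemma:corners}
Let $\Lat$ be a non-empty sublattice of $\Z$, and let
$$D(\Lat)=\max_{\C}\ \min_{z\in\Lat\cap\C}\Delta(z),$$
where $\C$ ranges over the corners that meet $\Lat$. Then $\Delta(z)\leqslant n^2D(\Lat)$ for all $z\in\Lat$.
\end{lemma}
\begin{proof}
The function $\Delta$ is submodular and non-negative. Thus $\Delta(\min\{y,y'\})$ and $\Delta(\max\{y,y'\})$ are both at most $\Delta(y)+\Delta(y')$.

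Fix $z\in\Lat$. For each pair $(i,j)$, the corner $\{y,\ y_i\geqslant z_i,\ y_j\leqslant z_j\}$ contains $z$, and hence contains a point $y^{ij}$ with $\Delta(y^{ij})\leqslant D(\Lat)$. The point $y^i=\min_jy^{ij}$ satisfies $y^i\leqslant z$ and $y^i_i=z_i$. Therefore $z=\max_i\min_jy^{ij}$, and $\Delta(z)\leqslant\sum_{i,j}\Delta(y^{ij})$.
\end{proof}

\paragraph{Representation by a partial order.}
Encode $z$ by the $N-n$ bits $1_{\{z_i\geqslant a\}}$, for $1\leqslant a<k_i$. An intersection $\Lat$ of corners and complements of corners is then described by fixed values of some bits and implications between pairs of bits. We propagate the fixed values and contract the strongly connected components of the remaining implications. In polynomial time, this either shows that $\Lat$ is empty, or gives a partially ordered set $V$ with $r\leqslant N-1$ elements whose down-sets are in bijection with $\Lat$. Intersection and union correspond to $\min$ and $\max$. Below we identify $\Lat$ with these down-sets.

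\subsection{Greedy algorithm with inexact values}

We first minimize approximately. We apply dual averaging~\cite{nesterov} to the convex extension~\cite{lovasz,bach}, using only function values inside $\Lat$.

\begin{proposition}[Approximate minimization on a sublattice]
\label{prop:approx}
Assume \eq{rel}. Let $\Lat$ be a non-empty intersection of corners and complements of corners, and assume that $\Delta\leqslant R$ on $\Lat$. Without knowing $R$, we can find $z\in\Lat$ such that
$$\widehat F(z)\leqslant\min_\Lat F+\frac R{2n^2},$$
with $O(n^4N^3)$ evaluations of $\widehat F$, in time polynomial in $N$ and in the length of these values.
\end{proposition}
\begin{proof}
We may assume $r\geqslant1$. Let $S^\ast$ be a down-set minimizing $F$, and let
$$P=\{\rho\in[0,1]^V,\ \rho(u)\geqslant\rho(v)\mbox{ whenever } u\leqslant v\}.$$

\emph{Greedy vectors.} Given $\rho\in P$, list $V$ as $u_1,\dots,u_r$ by non-increasing values of $\rho$, breaking ties so that each $S_s=\{u_1,\dots,u_s\}$ is a down-set. Let $w(u_s)=F(S_s)-F(S_{s-1})$. If $u_s\in S^\ast$, submodularity applied to $S^\ast\cap S_s$ and $S_{s-1}$ gives $w(u_s)\leqslant F(S^\ast\cap S_s)-F(S^\ast\cap S_{s-1})$. Summing over these $s$,
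$$F(\varnothing)+\langle w,1_{S^\ast}\rangle\leqslant F(S^\ast).$$
On the other hand, with the conventions $\rho(u_0)=1$ and $\rho(u_{r+1})=0$,
$$F(\varnothing)+\langle w,\rho\rangle=\sum_{s=0}^r\big[\rho(u_s)-\rho(u_{s+1})\big]F(S_s)\geqslant\min_sF(S_s).$$
Thus $\min_sF(S_s)\leqslant F(S^\ast)+\langle w,\rho-1_{S^\ast}\rangle$.

Define $\widehat w$ in the same way as $w$, with $\widehat F$ in place of $F$. On $\Lat$ we have $0\leqslant\widehat F-F\leqslant\theta R$ and $F^\ast\leqslant\widehat F\leqslant F^\ast+2R$. Hence $\|\widehat w-w\|_\infty\leqslant\theta R$ and $\|\widehat w\|_\infty\leqslant2R$. Since $\|\rho-1_{S^\ast}\|_1\leqslant r\leqslant N-1$, we get
\begin{equation}
\label{eq:greedy}
\min_s\widehat F(S_s)\leqslant F(S^\ast)+\langle\widehat w,\rho-1_{S^\ast}\rangle+N\theta R .
\end{equation}

\emph{Iterations.} Let $\tau=8n^2N$ and $y_0=0\in\rb^V$. For $0\leqslant k<\tau^2$, let $\rho_k$ be the Euclidean projection of $y_k$ on $P$, and let $\widehat w_k$ be the corresponding vector $\widehat w$. Set $d_k=\widehat w_k/\|\widehat w_k\|_\infty$, or $d_k=0$ if $\widehat w_k=0$, and $y_{k+1}=y_k-d_k/\tau$. We return the evaluated point with the smallest value of $\widehat F$.

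The function $\Omega(y)=\max_{\rho\in P}\langle y,\rho\rangle-\frac12\|\rho\|_2^2$ vanishes at $0$. Its gradient is the projection on $P$, which is $1$-Lipschitz-continuous. As $\|d_k\|_2^2\leqslant N$,
$$-\frac1\tau\sum_k\langle d_k,1_{S^\ast}\rangle-\frac N2\ \leqslant\ \Omega(y_{\tau^2})\ \leqslant\ -\frac1\tau\sum_k\langle d_k,\rho_k\rangle+\frac N2 .$$
Some $k$ therefore satisfies $\langle d_k,\rho_k-1_{S^\ast}\rangle\leqslant N/\tau$, and hence $\langle\widehat w_k,\rho_k-1_{S^\ast}\rangle\leqslant2RN/\tau=R/(4n^2)$. Since $N\theta R=R/(4n^2)$, the bound follows from \eq{greedy}.

Each iteration uses at most $N$ evaluations and one convex quadratic program. The entries of $\tau y_k$ are sums of at most $\tau^2$ ratios of differences of values of $\widehat F$, so all numbers have polynomial length.
\end{proof}

\subsection{Exact minimization}

\begin{theorem}[Exact minimization with relative errors]
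\label{theo:robust}
If $F$ is submodular and \eq{rel} holds, then an exact minimizer of $F$ can be found with $O(n^4N^7)$ evaluations of $\widehat F$, in time polynomial in $N$ and in the length of these values.
\end{theorem}
\begin{proof}
We maintain a set $\Lat$ that is an intersection of complements of corners and contains all minimizers of $F$. We start from $\Lat=\Z$ and repeat the following steps:
\begin{itemize}
\item[(1)] For each corner $\C$ that meets $\Lat$, apply Prop.~\ref{prop:approx} to $\Lat\cap\C$. Let $\widehat M_\C$ be the value of $\widehat F$ at the point returned.
\item[(2)] If all the $\widehat M_\C$ are equal, return any element of $\Lat$.
\item[(3)] Otherwise, remove from $\Lat$ a corner with the largest $\widehat M_\C$.
\end{itemize}
Write $D=D(\Lat)$ and $M_\C=\min_{\Lat\cap\C}F$. By Lemma~\ref{lemma:corners}, Prop.~\ref{prop:approx} applies with $R=n^2D$, so that
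$$M_\C\leqslant\widehat M_\C\leqslant M_\C+D/2 .$$
If $D=0$, then every element of $\Lat$ is a minimizer and all the $\widehat M_\C$ equal $F^\ast$. The algorithm stops with a correct answer.

If $D>0$, then $\widehat M_\Z\leqslant F^\ast+D/2$, while the largest $\widehat M_\C$ is at least $F^\ast+D$. We thus reach step (3), and the corner removed has $M_\C\geqslant F^\ast+D/2>F^\ast$. No minimizer is lost.

A corner that has been removed never meets $\Lat$ again. There are thus at most $N^2$ rounds, each with at most $N^2$ applications of Prop.~\ref{prop:approx}.
\end{proof}

\section{Optimization for continuous domains}
\label{sec:cells}

We now let $H$ be submodular and piecewise quadratic of size $L$, with minimal value $H^\ast$. We construct a pair $(F,\widehat F)$ to which Theorem~\ref{theo:robust} applies.

\subsection{Discretization by cells}

We begin with a standard property of quadratic programs~\cite{vavasis}. Let $B=n(L+n)$.

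\begin{lemma}[Distance to the boundary]
\label{lemma:margin}
There is a minimizer $(p,t)$ of $H$ such that each $t_i$ belongs to $\{0,1\}\cup[2^{-B},1-2^{-B}]$.
\end{lemma}
\begin{proof}
Choose a minimizer for which $S=\{i,\ 0<t_i<1\}$ is as small as possible, and assume that $S$ is not empty. The partial derivatives indexed by $S$ vanish at $t$. If $(Q_p)_{SS}$ had a non-zero vector in its kernel, $H(p,\cdot)$ would be constant in this direction, and moving to the boundary would make $S$ smaller. Thus $t_S$ solves a non-singular linear system with integer matrix $D_p(Q_p)_{SS}$ and integer right-hand side. By Cramer's rule, its entries are fractions with denominator at most $n!\,2^{nL}\leqslant2^B$.
\end{proof}

Let $K\geqslant1$ be an integer. For $1\leqslant j<B$, split $[2^{-j-1},2^{-j}]$ into $K$ closed intervals of equal length. The \emph{cells} of $[0,1]$ are these intervals, their images under $t\mapsto1-t$, and the two points $\{0\}$ and $\{1\}$. There are at most $2KB$ cells, and they cover the set in Lemma~\ref{lemma:margin}. Each cell is small compared with its distance to the boundary:
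\begin{equation}
\label{eq:room}
\mbox{if } t \mbox{ belongs to a cell of length } w, \mbox{ then } [t-Kw,\,t+Kw]\subset[0,1].
\end{equation}

We use these cells in every copy of $[0,1]$, and number the cells of $\X_i$ from left to right as $0,\dots,k_i-1$. Then $N=\sum_ik_i\leqslant2KBm$. Each $z\in\Z$ selects a product of cells $\X(z)\subset\X$, contained in a single piece. We define
$$F(z)=\min_{x\in\X(z)}H(x).$$
The following is an instance of the preservation of submodularity by partial minimization~\cite{topkis78}.

\begin{proposition}[Exact discretization]
\label{prop:F}
The function $F$ is submodular on $\Z$, and $F^\ast=H^\ast$.
\end{proposition}
\begin{proof}
Let $x\in\X(z)$ and $x'\in\X(z')$ attain $F(z)$ and $F(z')$. If $z_i<z'_i$ then $x_i\leqslant x'_i$, and if $z_i=z'_i$ then $x_i$ and $x'_i$ lie in the same cell. Hence $\min\{x,x'\}\in\X(\min\{z,z'\})$ and $\max\{x,x'\}\in\X(\max\{z,z'\})$, so \eq{sub} for $H$ implies \eq{sub} for $F$. The minima are equal by Lemma~\ref{lemma:margin}.
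\end{proof}

\subsection{Convex relaxation on a product of cells}

To estimate $F(z)$, we shift the diagonal of the Hessian, as is usual in spatial branch-and-bound~\cite{abb}. The key observation is that the necessary shift is bounded in terms of the excess of $z$.

\begin{proposition}[Relative error of the relaxation]
\label{prop:oracle}
Given $z\in\Z$, we can compute, in time polynomial in $n$, $m$, $L$ and $\log K$, a rational point $x(z)\in\X(z)$ such that
$$F(z)\leqslant H(x(z))\leqslant F(z)+\frac n{2K^2}\big[F(z)-H^\ast\big].$$
\end{proposition}
\begin{proof}
Write $\X(z)=\{(p,a+Wu),\ u\in[0,1]^n\}$, where $W$ is the diagonal matrix of the lengths of the cells. The function $q(u)=H(p,a+Wu)$ has Hessian $A=WQ_pW$. Let $\lambda=\max\{0,-\lambda_{\min}(A)\}$. We claim that
\begin{equation}
\label{eq:curv}
\lambda\leqslant\frac2{K^2}\big[F(z)-H^\ast\big].
\end{equation}
This is clear if $\lambda=0$. Otherwise, let $v$ be a unit eigenvector of $A$ for the eigenvalue $-\lambda$, and let $(p,t)\in\X(z)$ attain $F(z)$. As $\|v\|_\infty\leqslant1$, \eq{room} shows that both points $t\pm KWv$ belong to $[0,1]^n$. The linear terms cancel in the average of the two values, so
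$$H^\ast\leqslant\tfrac12H(p,t+KWv)+\tfrac12H(p,t-KWv)=F(z)-\tfrac12K^2\lambda ,$$
which proves \eq{curv}.

If $A$ is positive semi-definite, let $\sigma=0$. Otherwise, let $\sigma$ be the smallest number of the form $2^j$, $j\in\mathbb{Z}$, such that $A+\sigma I$ is positive semi-definite. In both cases $\lambda\leqslant\sigma\leqslant2\lambda$. The exponent $j$ is polynomially bounded in absolute value, because $-\lambda$ is a non-zero root of the characteristic polynomial of a rational matrix of polynomial length. It is thus found with polynomially many exact tests of semi-definiteness, each done by Gaussian elimination.

The function $\widetilde q(u)=q(u)-\frac\sigma2\sum_{i=1}^nu_i(1-u_i)$ is convex, and $0\leqslant q-\widetilde q\leqslant\sigma n/8$ on $[0,1]^n$. We compute an exact minimizer $\widetilde u$ of $\widetilde q$ on $[0,1]^n$, and set $x(z)=(p,a+W\widetilde u)$. Then
$$H(x(z))\leqslant\widetilde q(\widetilde u)+\frac{\sigma n}8\leqslant F(z)+\frac{\lambda n}4,$$
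and we conclude with \eq{curv}.
\end{proof}

\subsection{Polynomial-time algorithm}

\begin{theorem}[Exact minimization in polynomial time]
\label{theo:main}
Let $H$ be submodular and piecewise quadratic of size $L$. A deterministic algorithm finds an exact rational minimizer of $H$, with a running time and a number of evaluations polynomial in $n$, $m$ and $L$. In particular, the problem in \eq{qp} can be solved exactly in time polynomial in the binary length of its data.
\end{theorem}
\begin{proof}
Take $K=4n^3Bm$ and $\widehat F(z)=H(x(z))$. Since $N\leqslant2KBm$, we have $2n^3N\leqslant K^2$, that is,
$$\frac n{2K^2}\leqslant\frac1{4n^2N}.$$
By Props.~\ref{prop:F} and~\ref{prop:oracle}, $F$ is submodular and \eq{rel} holds. The number $N$ is polynomial in $n$, $m$ and $L$, and so are the cost and the length of each value of $\widehat F$. Theorem~\ref{theo:robust} thus finds, in polynomial time, a point $z$ with $F(z)=H^\ast$. For this $z$ the error term in Prop.~\ref{prop:oracle} vanishes, and $H(x(z))=H^\ast$.
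\end{proof}

Note that both the error and the tolerance decrease with $K$. A tolerance of order $1/N^2$ in Theorem~\ref{theo:robust} would not have been enough for this argument. This is why Lemma~\ref{lemma:corners} works with the $n$ ordered variables and not with their $N-n$ bits.

\section{Hardness for polynomials of degree four}
\label{sec:quartic}

For higher degrees, negative curvature on a small box no longer implies a decrease further away. We now show that this is a real obstruction.

\begin{theorem}[Hardness of high precision]
\label{theo:hard}
Given a rational polynomial $H$ of degree four that is submodular on a given rational box, and a rational $\varepsilon>0$ written in binary, it is NP-hard to compute the minimal value of $H$ on the box within $\varepsilon$. This holds even if each monomial involves at most two variables.
\end{theorem}

We build a polynomial with a flat valley, parameterized by an angle $\phi$. Along the valley all variables move together, up to small offsets proportional to $\cos(2^k\phi)$. The binary digits of $\phi/\pi$ then encode a cut in a graph. Encoding a hard problem in the high frequencies of a single variable goes back to Plaisted~\cite{plaisted}, and exponentially many oscillations are known to occur in parametric network flows~\cite{zadeh,disser}. Here the frequencies must be doubled exactly, using only convex quartic functions of differences of variables.

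\subsection{Doubling a frequency}

For $j$ taken modulo $6$, let $c_j(\phi)=\cos(\phi+j\pi/3)$, and let $c(\phi)\in\rb^6$ be the corresponding vector. We have
\begin{equation}
\label{eq:trig}
c_{j+3}=-c_j,\quad c_{j-1}+c_{j+1}=c_j,\quad c_{j-1}c_{j+1}=c_j^2-\tfrac34,\quad\textstyle\sum_jc_j^2=3 .
\end{equation}
Let $\delta=1/30$ and $\kappa_{jl}=\cos((l-2j)\pi/3)\in\{\pm1,\pm\frac12\}$. The polynomial
$$V_{jl}(u)=\tfrac14u^4-\tfrac13\kappa_{jl}u^3+\tfrac12u^2$$
is convex on $\rb$, since $3u^2-2\kappa_{jl}u+1>0$. For $s,s'\in\rb^6$, we define the convex functions
$$\Gamma(s,s')=\sum_{j,l}V_{jl}(\delta s'_l-s_j),\qquad\Psi(s)=\frac14\sum_j(s_j-s_{j+1})^4 .$$

\begin{lemma}[Gradients along the curve]
\label{lemma:grad}
At $s=c=c(\phi)$ and $s'=c'=c(2\phi)$, we have
$$\frac{\partial\Gamma}{\partial s'_l}=6\delta^4(c'_l)^3-\delta c'_l,\qquad
\frac{\partial\Gamma}{\partial s_j}=\frac{28}5c_j^3+\frac{621}{100}c_j,\qquad
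\frac{\partial\Psi}{\partial s_j}=\frac94c_j-2c_j^3 .$$
\end{lemma}
\begin{proof}
The product-to-sum formula for cosines gives
$$\sum_j\kappa_{jl}=\sum_j\kappa_{jl}c_j=0,\qquad\sum_j\kappa_{jl}c_j^2=\tfrac32c'_l,$$
$$\sum_l\kappa_{jl}=\sum_l\kappa_{jl}(c'_l)^2=0,\qquad\sum_l\kappa_{jl}c'_l=3(2c_j^2-1).$$
Sums of odd powers of the entries of $c$, or of $c'$, vanish by \eq{trig}. With $V'_{jl}(u)=u^3-\kappa_{jl}u^2+u$, we obtain
\begin{align*}
\sum_jV'_{jl}(\delta c'_l-c_j)&=6\delta^3(c'_l)^3+9\delta c'_l-\tfrac32c'_l+6\delta c'_l,\\
-\sum_lV'_{jl}(\delta c'_l-c_j)&=6c_j^3+9\delta^2c_j-6\delta c_j(2c_j^2-1)+6c_j .
\end{align*}
Multiplying the first line by $\delta$ and using $\delta=1/30$ gives the two derivatives of $\Gamma$. Finally, by \eq{trig}, the derivative of $\Psi$ is
$$(c_j-c_{j+1})^3+(c_j-c_{j-1})^3=c_{j-1}^3+c_{j+1}^3=c_j^3-3c_j\big(c_j^2-\tfrac34\big),$$
as claimed.
\end{proof}

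\subsection{A flat valley}

The angle is carried by two variables $\xi=(\xi_1,\xi_2)$. The points $\xi(\phi)=(c_0(\phi),c_1(\phi))$ form the ellipse $\{h=0\}$, where
$$h(\xi)=\xi_1^2-\xi_1\xi_2+\xi_2^2-\tfrac34 .$$
The linear map $\ell(\xi)=(\xi_1,\ \xi_2,\ \xi_2-\xi_1,\ -\xi_1,\ -\xi_2,\ \xi_1-\xi_2)$ satisfies $\ell(\xi(\phi))=c(\phi)$.

Let $T\geqslant1$ and $\omega=\delta/100$. For $s=(s^0,\dots,s^T)\in(\rb^6)^{T+1}$, we consider
$$U(\xi,s)=-100\,\langle\ell(\xi),s^0\rangle+\sum_{k=0}^{T-1}\omega^k\,\Gamma(s^k,s^{k+1})+\sum_{k=0}^T\Big[\gamma_k\Psi(s^k)+\frac{\mu_k}2\|s^k\|_2^2\Big].$$
We denote by $s(\phi)$ the point with $s^k=c(2^k\phi)$ for all $k$.

\begin{proposition}[Flat valley]
\label{prop:valley}
There are rational numbers $\gamma_k\geqslant0$, $\mu_k\geqslant80\,\omega^k$ and $U_0$, of length $O(T)$ and computable in time polynomial in $T$, such that with $\mu=\omega^T$, for all $\phi$ and $s$,
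$$U(\xi(\phi),s)\geqslant U_0+\frac\mu2\|s-s(\phi)\|_2^2,\qquad\mbox{with equality for } s=s(\phi).$$
\end{proposition}
\begin{proof}
Note that $\delta\omega^{k-1}=100\,\omega^k$ and $6\delta^4\omega^{k-1}=\omega^k/45$. By Lemma~\ref{lemma:grad}, at $(\xi(\phi),s(\phi))$, the derivative of the first two terms of $U$ with respect to $s^k_j$ is $\alpha_k(s^k_j)^3+\beta_ks^k_j$, where
$$\alpha_k=\omega^k\Big(\tfrac1{45}1_{\{k\geqslant1\}}+\tfrac{28}51_{\{k<T\}}\Big),\qquad\beta_k=\omega^k\Big(-100+\tfrac{621}{100}1_{\{k<T\}}\Big).$$
Choose $\gamma_k=\alpha_k/2$ and $\mu_k=-\beta_k-\frac98\alpha_k$. By the formula for the derivative of $\Psi$, the gradient of $U$ in $s$ then vanishes at $(\xi(\phi),s(\phi))$ for every $\phi$. Since $0\leqslant\alpha_k\leqslant6\,\omega^k$ and $\beta_k\leqslant-93\,\omega^k$, we have $\mu_k\geqslant80\,\omega^k$. In particular, $U$ is $\mu$-strongly convex in $s$.

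It remains to see that $U(\xi(\phi),s(\phi))$ is constant. As the gradient in $s$ vanishes, its derivative in $\phi$ is $-100\,\langle\frac{d}{d\phi}c(\phi),c(\phi)\rangle$. This is zero because $\|c(\phi)\|_2^2=3$. We compute the constant $U_0$ at $\phi=0$, where all coordinates are rational.
\end{proof}

\subsection{Reduction from maximum cut}

We now prove Theorem~\ref{theo:hard}.

\begin{proof}
Computing the size of a maximum cut in a simple graph is NP-hard~\cite{gjs}. Take a graph on $\{1,\dots,d\}$ with $e\geqslant1$ edges. Let $w^\ast$ be the minimum of $\sum_{uv}\sigma_u\sigma_v$ over $\sigma\in\{-1,1\}^d$, where the sum runs over the edges $uv$ with $u<v$. Then $w^\ast$ equals $e$ minus twice the size of a maximum cut.

Let $g=\lceil\log_2(32e)\rceil$ and $T=gd$, and set
$$C(s)=-\sum_{uv}s^{gu}_0s^{gv}_3,\qquad\eta=\frac{\mu\,\delta^{2T}}{16e^2}.$$
Since a multi-linear function on $[-1,1]^d$ is minimal at a vertex,
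\begin{equation}
\label{eq:cut}
C(s(\phi))=\sum_{uv}\cos(2^{gu}\phi)\cos(2^{gv}\phi)\geqslant w^\ast .
\end{equation}

The variables of our instance are $\xi\in[-1,-\frac12]\times[\frac14,1]$ and $y\in[-5,5]^{6(T+1)}$. Let $G(\xi,y)$ be the polynomial obtained from $U(\xi,s)-U_0+\eta C(s)$ by the substitution
$$s^k_j=\delta^{-k}\big(y^k_j-2\xi_1-2\xi_2\big).$$
The arguments of the terms in $\Gamma$ and $\Psi$ become $\delta^{-k}(y^{k+1}_l-y^k_j)$ and $\delta^{-k}(y^k_j-y^k_{j+1})$, which do not involve $\xi$. All other terms have degree at most two. From the coefficients of $G$, we compute an integer $\Lambda\geqslant1$, of length $O(T)$, that bounds both $|\partial_{\xi_1}G|+|\partial_{\xi_2}G|$ and $|\partial_{\xi_1}\partial_{\xi_2}G|$ for $\xi\in[-1,1]^2$ and $y$ in its box. The instance is
$$H(\xi,y)=G(\xi,y)+Mh(\xi)^2,\qquad M=2\Lambda^2/\eta .$$
It has degree four and polynomial length, and each monomial involves at most two variables. We proceed in three steps.

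\begin{itemize}
\item[(1)] \emph{Submodularity.} Two different variables $y^k_j$ interact only through convex functions of their difference and through $\eta C$. Both give non-positive cross-derivatives.

The cross-derivative in $y^k_j$ and $\xi_a$ is at most
$$-2\mu_k\delta^{-2k}+100\cdot1_{\{k=0\}}+2\eta e\,\delta^{-2T}.$$
As $\mu_k\geqslant80\,\omega^k$, the first two terms sum to at most $-\mu$. The last one is at most $\mu/8$.

Finally, the cross-derivative of $h^2$ in $\xi_1$ and $\xi_2$ is $\frac32-6(\xi_1-\xi_2)^2$, which is less than $-1$ on the box. That of $H$ is thus at most $\Lambda-M\leqslant0$.

\item[(2)] \emph{Upper bound.} Let $\sigma_u=(-1)^{b_u}$ attain $w^\ast$, with $b_u\in\{0,1\}$, and take
$$\phi=-\frac{3\pi}4+\pi\sum_{u=1}^db_u2^{-gu}.$$
Since $g\geqslant5$, we have $\phi\in[-3\pi/4,-2\pi/3]$. Thus $\xi(\phi)$ lies in its box, and so does the vector $y$ corresponding to $s(\phi)$. Modulo $2\pi$, the angle $2^{gu}\phi$ is within $2\pi2^{-g}$ of $\pi b_u$. Hence $C(s(\phi))\leqslant w^\ast+4\pi e2^{-g}\leqslant w^\ast+\frac12$. At this point $h=0$ and $U=U_0$, so $\min H\leqslant\eta(w^\ast+\frac12)$.

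\item[(3)] \emph{Lower bound.} First let $\xi'=\xi(\phi)$ be any point of the ellipse, and let $y$ be arbitrary. Let $s$ correspond to $(\xi',y)$, and put $\zeta=\|s-s(\phi)\|_2$. By \eq{cut}, $C(s)\geqslant w^\ast-e(2\zeta+\zeta^2)$. Using Prop.~\ref{prop:valley} and $\eta e\leqslant\mu/4$,
$$G(\xi',y)\geqslant\eta w^\ast+\frac\mu4\zeta^2-2\eta e\zeta\geqslant\eta w^\ast-\frac{4\eta^2e^2}\mu\geqslant\eta w^\ast-\frac\eta4 .$$
Any $\xi$ in the box can be written $\xi=r\xi'$, with $\xi'$ on the ellipse, $r>0$ and $r^2=1+\frac43h(\xi)$. As $\xi'\in[-1,1]^2$, we have $\|\xi-\xi'\|_\infty\leqslant|r-1|\leqslant\frac43|h(\xi)|$. Therefore, for $y$ in its box,
$$H(\xi,y)\geqslant G(\xi',y)+Mh(\xi)^2-\tfrac43\Lambda|h(\xi)|\geqslant G(\xi',y)-\frac{4\Lambda^2}{9M}\geqslant\eta\big(w^\ast-\tfrac12\big).$$
\end{itemize}

We have shown that $|\min H-\eta w^\ast|\leqslant\eta/2$. The possible values of $w^\ast$ differ by at least $2$, so an estimate of $\min H$ within $\varepsilon=\eta/4$ determines the size of a maximum cut.
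\end{proof}

After rescaling the instance to a $1$-Lipschitz-continuous function on the unit cube, the precision used above satisfies $\log(1/\varepsilon)=O(d\log d)$. Suppose that an algorithm had a cost polynomial in the input length, times $\exp\big((\log\frac1\varepsilon)^{1-a}\big)$ for some $a\in(0,1)$. It would then solve maximum cut on $d$ vertices in time $\exp(d^{1-a+o(1)})$. In this sense, the polynomial dependence on $1/\varepsilon$ in~\cite{bach,als} is of nearly the right form, already in degree four.

\section{Discussion}

We have shown that submodular quadratic programs on a box are solvable exactly in polynomial time, like minimum cuts and convex quadratic programs, and that high-precision minimization becomes NP-hard in degree four. We close with one consequence and the questions that we leave open:

\begin{itemize}
\item[--] \textbf{Non-negative quadratic functions}: Theorem~\ref{theo:main} decides whether a submodular quadratic function is non-negative on a box, and returns a violating point otherwise. This is an exact polynomial-time separation oracle for the cone of such functions, which appears in the duals of the moment problems studied in~\cite{bnw}. It does not provide a semi-definite description of this cone.

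\item[--] \textbf{Degree three and smooth separable terms}: neither theorem covers cubic polynomials, or quadratic interactions with non-quadratic separable terms, as in mean-field inference for pairwise models. The reduction of \mysec{quartic} uses interactions that are non-linear at exponentially small scales around a whole hyperplane, and we do not know how to obtain them in these classes.

\item[--] \textbf{Strongly polynomial algorithms}: the number of cells depends on $L$ through Lemma~\ref{lemma:margin}. We do not know whether \eq{qp} can be solved with a number of arithmetic operations that is polynomial in $n$ alone.

\item[--] \textbf{Practical algorithms}: the exponents are large, and we have not tried to reduce them. Removing many corners per round, and refining cells only where the relaxation is loose, are natural first steps.
\end{itemize}

\end{document}
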